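# Optimal Constraint Tightening for Early-Terminated Distributed Model Predictive Control With Global Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed model predictive control (DMPC) over time-varying directed graphs, dual decomposition is stopped on the basis of inexact network-wide sums, and the global constraints are tightened to compensate. Consider decoupled linear systems with $p$ global constraints, horizon $N$, and constraint sums known to within $\delta/2$. The scheme of Jin, Li, Yan, and Cao tightens by $N\delta$. We show that a tightening of $\delta(1+\sqrt{2N(2+\ln Np)})$, when less than one, is enough for finite termination, recursive feasibility, exact constraint satisfaction, and exponential stability. Conversely, let a stopping criterion be valid for all subsystem models, and let it learn about the constraint values only through such an estimate, the exact cost, and the exact duality gap. We prove that it needs a tightening of $(1-o(1))\,\delta\sqrt{2N\ln Np}$ as $N\to\infty$ with $\ln p=o(N)$. The optimal tightening in this class is therefore determined, including its leading constant.**

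***Index Terms*—Constraint tightening, distributed model predictive control (DMPC), global constraints, lower bounds, stopping criteria, time-varying directed graphs.**

## I. Introduction

Dual decomposition lets subsystems that share global constraints compute their inputs in parallel. Its iterates generally satisfy these constraints only in the limit. A practical controller therefore needs a stopping criterion, together with a constraint margin that absorbs the remaining error.

The standard model-independent margin grows in proportion to the prediction stage. It was used for centralized control in [3], and for DMPC over fixed undirected graphs in [2]. Jin et al. [1] carried it over to time-varying directed graphs, where the sums in the stopping criterion are themselves approximate. With tolerance $\delta$, their last stage is tightened by $N\delta$, so the horizon must be shorter than $1/\delta$. Other approaches derive the tightening from the model [4], adapt the tightening or the accuracy online [5], [6], or maintain primal iterates in place of multipliers [7], [8]. We know of no earlier lower bound on the margin required at a given accuracy.

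Linear growth looks unavoidable, because each future input is replanned up to $N$ times and each replanning may add an error $\delta$. Two questions arise: 1) Can a criterion stop these errors from adding up, although they are adversarial and cannot be observed? 2) How small can the margin be made?

To answer the first question, we let the tightened bounds depend on the multiplier. The errors then cancel to first order in a weighted average, and the margin drops to $\delta(1+\sqrt{2N(2+\ln Np)})$. The closed-loop guarantees of [1] are retained. As in [1], one scalar sum is evaluated accurately. A variant dispenses with this sum, at the price of a logarithmic dependence on the cost.

To answer the second question, we construct networks on which any criterion can be led from one accepted plan to the next until a global constraint is violated. The bound applies to deterministic criteria that see the multiplier, the estimated constraint values, the cost, and the duality gap, and that must work for all models. It matches the upper bound asymptotically when $\ln p=o(N)$.

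Several tools come from elsewhere. Log-sum-exp aggregation of constraints has been used in MPC to reduce computation [9]. Our upper bound follows the analysis of exponential weights, and $\sqrt{2N\ln Np}$ is the asymptotic minimax regret for $Np$ experts over $N$ rounds [10]. The potential in our lower bound is of the kind used for balancing and drifting games [11], [12]. The contribution is the connection, in both directions, between these games and constraint tightening.

Section II formulates the problem. Section III presents the algorithm, and Section IV analyzes the closed loop. Section V proves the lower bound. Section VI evaluates the margins, and Section VII concludes.

The notations: Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, $\|x\|_Q^2=x^\top Qx$, and $[a]^+=\max\{a,0\}$. The spread $\operatorname{sp}(v)$ is the largest entry of $v$ minus the smallest. $Z_n$ is a sum of $n$ independent uniform random signs. We write $\ln Np$ for $\ln(Np)$.

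## II. Problem Formulation and Preliminaries

### A. System Description

Following [1], the network consists of $M$ subsystems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)\tag{1}$$

with local and global constraints

$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i\tag{2}$$

$$\sum_{i=1}^M\big(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\big)\le\mathbf 1\in\mathbb R^p.\tag{3}$$

*Assumption 1:* Each pair $(A^i,B^i)$ is controllable. The sets $\mathcal X^i$ and $\mathcal U^i$ are bounded polytopes with the origin in their interiors.

*Assumption 2:* For every $n$, the union of the directed communication graphs of rounds $nB,\dots,(n+1)B-1$ is strongly connected. Each subsystem knows $M$, $B$, and its current out-degree. A sampling period accommodates any finite number of rounds.

Under Assumption 2, maxima and logical flags are computed exactly by flooding in $BM$ rounds. Sums are computed to any prescribed accuracy in finitely many rounds by [1, Algorithm 2].

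### B. Optimization Problem

Let $\ell=\sum_i(\|x^i\|^2_{Q^i}+\|u^i\|^2_{R^i})$ be the stage cost, with $Q^i,R^i$ positive definite. Let $K^i$ and $P^i$ be the associated optimal linear-quadratic gain and Riccati solution, and put $A_K^i=A^i+B^iK^i$.

A *local plan* is a sequence of $N$ inputs whose predicted trajectory satisfies (2) and ends in a terminal set $\mathcal X_f^i$. Its cost $J^i$ is the sum of the $N$ local stage costs and $\|x^i(N)\|^2_{P^i}$. Its contributions to the left side of (3) form a vector $f^i\in\mathbb R^{Np}$, indexed by the stage $l\in\{0,\dots,N-1\}$ and the row $j\in\{1,\dots,p\}$. A *plan* consists of one local plan per subsystem, with $J=\sum_iJ^i$ and $F=\sum_if^i$.

For $\tau\in(0,1)$, the uniformly tightened problem is

$$\textbf{Problem 1:}\quad V_\tau(x)=\min\{J:\ F\le(1-\tau)\mathbf 1\}.$$

Fix a suboptimality level $\sigma>0$, and let $\mathcal X_f=\prod_i\mathcal X_f^i$.

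*Assumption 3 (for a given $\tau$):* Each $\mathcal X_f^i\subseteq\mathcal X^i$ is an $A_K^i$-invariant polytope with $K^i\mathcal X_f^i\subseteq\mathcal U^i$, and its interior contains $\{x^i:\|x^i\|_{Q^i}^2\le\sigma\}$. Moreover,

$$\sum_{i=1}^M(\Psi_x^i+\Psi_u^iK^i)x^i\le(1-\tau)\mathbf 1\quad\text{on }\mathcal X_f\tag{4}$$

and Problem 1 is feasible at $x(0)$.

The terminal sets need not be maximal. Maximality is not used in the proofs of [1] either.

After the first input of a plan is applied, the *shifted plan* consists of the remaining inputs followed by $K^ix^i(N)$. It is a plan for the next state, and

$$J^+=J-\ell,\qquad F^+_{lj}=F_{l+1,j}\ \ (l\le N-2),\qquad F^+_{N-1,j}\le1-\tau.\tag{5}$$

### C. Dual Form and Stopping Criteria

Given a multiplier $\lambda\in\mathbb R^{Np}$, subsystem $i$ solves

$$g^i(\lambda)=\min\{J^i+\lambda^\top f^i\}\tag{6}$$

over its local plans. The minimizer is unique and continuous in $\lambda$, since $J^i$ is strongly convex. We denote the resulting values by $f^i(\lambda)$, $F(\lambda)$, and $J(\lambda)$.

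*Definition 1:* A *record* of $\lambda\ge0$ is a tuple

$$\big(\lambda,\ \hat F,\ J(\lambda),\ \lambda^\top F(\lambda)\big)\quad\text{with}\quad\|\hat F-F(\lambda)\|_\infty\le\delta/2 .$$

A *stopping criterion* is a deterministic rule that accepts or rejects a record. It may also use the records accepted at earlier sampling instants, the current and past states, and all problem data except the matrices $\Psi_x^i,\Psi_u^i$. A *run* is a closed-loop trajectory on which, at each instant, some record is accepted and the first input of the corresponding plan is applied.

The matrices are excluded because a rule that knew them as well could compute $F(\lambda)$ exactly.

*Definition 2:* A criterion has *margin* $\tau\in(0,1)$ if the following hold for every network and initial state satisfying Assumptions 1 and 3.

- *Attainability:* Initially and after every finite run, there is a multiplier all of whose records are accepted.
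- *Safety:* Constraint (3) holds along every run.

The infimum of the margins of all criteria is denoted by $\tau^*$.

*Remark 1:* In [1], $\delta=M\epsilon$, and $\delta/2$ is the coarsest averaging accuracy permitted. The bounds are $b_{lj}=1-(l+1)\delta$. At a common multiplier, the tests of [1] are $\hat F\le b+(\delta/2)\mathbf 1$ and the duality gap test $\lambda^\top(b-F(\lambda))\le\sigma$. This criterion has margin $N\delta$ whenever $N\delta<1$.

## III. Algorithm With Square-Root Tightening

### A. Multiplier-Dependent Tightening

Let $N\ge2$ and $L=2+\ln Np$, and set

$$\beta=\frac1\delta\sqrt{\frac{2L}N},\qquad\zeta=\frac1{2\beta N},\qquad\eta=\frac{\beta\delta^2}2+\frac2{\beta N},\qquad\tau=\delta\big(1+\sqrt{2NL}\big).\tag{7}$$

We assume $\tau<1$. Define

$$S(F)=\sum_{l,j}\exp\big(\beta(F_{lj}-1+(l+1)\eta)\big)\tag{8}$$

$$\textbf{Problem 2:}\quad V(x)=\min\{J:\ S(F)\le1\}.$$

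By (7), $\tau-\delta=N\eta+\beta^{-1}\ln Np$. Hence

$$F_{lj}\le1-\tau+\delta\ \Longrightarrow\ \text{the }(l,j)\text{ term of }S(F)\text{ is at most }\frac1{Np}.\tag{9}$$

In particular, every feasible plan of Problem 1 is feasible for Problem 2, and $V\le V_\tau$.

For $\lambda>0$, put $\pi=\lambda/\|\lambda\|_1$ and

$$b_{lj}(\lambda)=1-(l+1)\eta+\beta^{-1}\ln\pi_{lj},\qquad m(\lambda)=\pi^\top\big(F(\lambda)-b(\lambda)\big).\tag{10}$$

Then, for every vector $F$,

$$S(F)=\sum_{l,j}\pi_{lj}\exp\big(\beta(F_{lj}-b_{lj}(\lambda))\big).\tag{11}$$

Our criterion accepts $\lambda=0$ if

$$\hat F\le(1-\tau+\delta/2)\mathbf 1.\tag{12}$$

It accepts $\lambda>0$ if both

$$\operatorname{sp}\big(\hat F-b(\lambda)\big)\le\delta\tag{13}$$

$$-\sigma/\|\lambda\|_1\le m(\lambda)\le\zeta.\tag{14}$$

All other records are rejected. Note that $m(\lambda)$ is determined by the record.

### B. Algorithm Description

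Let $\phi=\beta^{-1}\ln S$. Define the convex function $H(w)=-\sigma\ln(\zeta-\phi(w))$, with $H(w)=\infty$ when $\phi(w)\ge\zeta$. Let $\mathcal W$ be a known compact box whose interior contains all possible values of $F$. An a priori bound of this kind is also used in [1]. Put

$$H^*(\lambda)=\max_{w\in\mathcal W}\{\lambda^\top w-H(w)\}$$

and let $w(\lambda)$ be a maximizer.

Starting from $z^{i,0}=0$ and $y^{i,0}=1$, the subsystems run the subgradient-push iteration [13]

$$\begin{aligned}\omega^{i,k+1}&=\sum_{h}\frac{z^{h,k}}{d^{h,k}},\qquad y^{i,k+1}=\sum_{h}\frac{y^{h,k}}{d^{h,k}},\qquad\lambda^{i,k+1}=\frac{\omega^{i,k+1}}{y^{i,k+1}}\\ z^{i,k+1}&=\omega^{i,k+1}+\alpha_{k+1}\Big(f^i(\lambda^{i,k+1})-\tfrac1Mw(\lambda^{i,k+1})\Big).\end{aligned}\tag{15}$$

The sums range over the in-neighbors of $i$, and $d^{h,k}$ is the out-degree of $h$. Each node counts as its own neighbor. The step sizes are positive and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Fix an averaging accuracy $\rho\in(0,\delta/2)$.

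**Algorithm 1: DMPC With Multiplier-Dependent Tightening.**

1. Estimate $F(0)$ to accuracy $\rho$. If (12) holds at every subsystem, set $\lambda=0$ and go to Step 4.
2. Start (15) and keep it running during Step 3.
3. For $n=1,2,\dots$, repeat the following until all checks succeed.
   - By flooding, form the componentwise maximum $\lambda$ of the current $\lambda^{i,k}$. Discard it unless $\lambda>0$.
   - Estimate $F(\lambda)$ to accuracy $\rho$ and $m(\lambda)$ to accuracy $1/n$.
   - Each subsystem checks (13), checks (14) for all values within $1/n$ of its estimate, and floods the outcome.
4. Apply the first input of the solution of (6) at $\lambda$. Return to Step 1 at the next sampling instant.

### C. Convergence Results

*Theorem 1:* Suppose Assumptions 1–3 hold and Problem 2 is feasible at the current state. Then there is $\lambda^*>0$ all of whose records are accepted, and $\lambda^{i,k}\to\lambda^*$ for every $i$. Algorithm 1 reaches Step 4 after finitely many rounds.

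*Proof:* The objective $J+H(F)$ is finite at any feasible plan of Problem 2. It is lower semicontinuous and strongly convex on the compact set of plans, so it has a unique minimizer. Denote the corresponding values by $J^*$ and $F^*$, and put

$$\lambda^*=\nabla H(F^*)=\frac{\sigma}{\zeta-\phi(F^*)}\nabla\phi(F^*)>0.$$

By first-order optimality, this plan solves (6) at $\lambda^*$. The entries of $\nabla\phi(F^*)$ are the terms of (8) divided by $S(F^*)$, so they sum to one. Thus (10) gives

$$F^*-b(\lambda^*)=\phi(F^*)\mathbf 1,\qquad m(\lambda^*)=\phi(F^*)=\zeta-\sigma/\|\lambda^*\|_1.$$

Consequently (13) holds for every admissible $\hat F$, and both inequalities in (14) are strict.

Iteration (15) is subgradient-push for the convex functions $H^*/M-g^i$. These are finite on $\mathbb R^{Np}$ and have uniformly bounded subgradients. Substituting $F^*$ and the optimal plan in the definitions of $H^*$ and $g^i$ yields

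$$H^*(\lambda)-\sum_ig^i(\lambda)\ge-H(F^*)-J^*$$

with equality at $\lambda^*$. Equality at $\lambda$ requires the interior point $F^*$ of $\mathcal W$ to maximize $\lambda^\top w-H(w)$. This forces $\lambda=\nabla H(F^*)$, so $\lambda^*$ is the unique minimizer.

By [13, Theorem 1], all subgradient-push iterates converge to a minimizer of the sum, provided that the functions are finite and convex with bounded subgradients, a minimizer exists, and the graphs and step sizes are as above. Hence $\lambda^{i,k}\to\lambda^*$, and the multipliers formed in Step 3 also tend to $\lambda^*$. The maps $F(\cdot)$, $b(\cdot)$, and $m(\cdot)$ are continuous at $\lambda^*$. Since $2\rho<\delta$ and (14) is strict at $\lambda^*$, all checks succeed for large $n$. ■

## IV. Feasibility and Stability Analysis

### A. Closed-Loop Guarantees

The following lemma shows that the estimation error enters only to second order.

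*Lemma 1:* If a record of $\lambda$ is accepted, then

$$S(F(\lambda))\le e^{\beta\eta}(1-1/N),\qquad J(\lambda)\le V(x)+\sigma.\tag{16}$$

*Proof:* For $N\ge2$, we have $e^{-3/(2N)}\le1-1/N$. By (7),

$$1\le\exp\big(\beta\zeta+\beta^2\delta^2/2\big)=e^{\beta\eta-3/(2N)}\le e^{\beta\eta}(1-1/N).$$

If $\lambda=0$, then (12) and (9) give $S(F(0))\le1$. Also, $J(0)$ is the least cost of any plan. This proves (16) in that case.

Let $\lambda>0$. By (13), $\operatorname{sp}(F(\lambda)-b(\lambda))\le2\delta$. Hoeffding's lemma [10, Lemma A.1] states that $\mathbb Ee^{\beta X}\le\exp(\beta\,\mathbb EX+\beta^2c^2/8)$ if $X$ lies in an interval of length $c$. Applying it to (11), with the probability vector $\pi$, gives

$$S(F(\lambda))\le\exp\big(\beta m(\lambda)+\beta^2\delta^2/2\big).$$

The first claim now follows from $m(\lambda)\le\zeta$.

Next, take a feasible plan of Problem 2 with values $J',F'$. Jensen's inequality in (11) gives $\lambda^\top F'\le\lambda^\top b(\lambda)$. By (6) and (14),

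$$J(\lambda)\le J'+\lambda^\top(F'-F(\lambda))\le J'-\|\lambda\|_1m(\lambda)\le J'+\sigma.\qquad\blacksquare$$

*Theorem 2:* Let $N\ge2$ and $\tau=\delta(1+\sqrt{2N(2+\ln Np)})<1$. Then criterion (12)–(14) has margin $\tau$. Under Assumptions 1–3, Algorithm 1 has the following properties.

1. It terminates at every sampling instant, Problem 2 remains feasible, and (2) and (3) hold at all times.
2. The state enters $\mathcal X_f$ at a finite time $t_f$, and $\sum_{t\ge0}\ell(t)\le V_\tau(x(0))+\sigma t_f$.
3. The origin is exponentially stable on the feasible set of Problem 1.

*Proof:* Problem 2 is feasible at $x(0)$ by (9). Suppose a record of $\lambda$ is accepted at time $t$. The stage-zero terms in (16) give $F_{0j}(\lambda)\le1$, which is (3). Constraint (2) holds for every plan.

By (5), shifting multiplies each remaining term of $S$ by $e^{-\beta\eta}$. By (9), the $p$ new terms total at most $1/N$. Therefore

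$$S(F^+)\le e^{-\beta\eta}S(F(\lambda))+1/N\le1,$$

and Problem 2 is feasible at time $t+1$. Induction and Theorem 1 establish the margin and property 1).

The shifted plan and (16) also give

$$V(x(t+1))\le V(x(t))+\sigma-\ell(t).\tag{17}$$

By Assumption 3, there is $\sigma'>\sigma$ such that $\ell(t)\ge\sigma'$ whenever $x(t)\notin\mathcal X_f$. Thus $t_f\le V(x(0))/(\sigma'-\sigma)$.

On $\mathcal X_f$, the solution of (6) at $\lambda=0$ is the unconstrained optimal plan, and $F(0)\le(1-\tau)\mathbf 1$ by (4). Step 1 accepts it. From $t_f$ onward we therefore have $u^i=K^ix^i$, and the remaining cost is $V(x(t_f))$. Summing (17) proves 2).

Finally, the states and $t_f$ are bounded uniformly over the feasible set, $\mathcal X_f$ is an invariant neighborhood of the origin, and each $A_K^i$ is Schur stable. These facts give $\|x(t)\|\le C\varrho^t\|x(0)\|$ for some $C$ and $\varrho<1$. ■

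### B. Removing the Scalar Test

Test (14), like the gap test of [1], needs one accurately evaluated sum. The square-root growth survives without it if a bound $\bar J$ on the initial cost is known. In this subsection, replace (7) by

$$\kappa=\bar J+N\sigma,\quad L'=\ln\frac{p\kappa}\sigma,\quad\nu=\sqrt{\frac{2L'}N},\quad\beta=\frac{\nu}{(1+\nu)\delta},\quad\eta=\frac{\nu\delta}2$$

and use $H=\kappa S$ in (15). Set $c_{lj}(\lambda)=1-(l+1)\eta+\beta^{-1}\ln(\lambda_{lj}/(\kappa\beta))$, so that $\lambda=\nabla H(c(\lambda))$. Step 1 now selects $\lambda=0$ exactly when $x\in\mathcal X_f$, which is checked by flooding one bit. The only test in Step 3 is

$$\|\hat F-c(\lambda)\|_\infty\le\delta/2.\tag{18}$$

*Theorem 3:* Let $N\ge2$ and $\tau=\delta(\sqrt{2NL'}+L')<1$. Suppose Assumptions 1–3 hold. On the initial states with $V_\tau(x(0))\le\bar J$, the modified algorithm terminates at every instant, satisfies (2) and (3), and is exponentially stabilizing.

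*Proof:* The proof of Theorem 1 applies to the new $H$ and gives $F^*=c(\lambda^*)$. Since $\rho<\delta/2$, test (18) eventually succeeds.

Let $W(x)=\min\{J+H(F)\}$ over all plans. Since $\tau=N\eta+L'/\beta$, any term of $H$ with $F_{lj}\le1-\tau$ is at most $\sigma/p$. Hence $W(x(0))\le\bar J+N\sigma=\kappa$.

Suppose (18) holds, and abbreviate $F=F(\lambda)$ and $c=c(\lambda)$. The numbers $\xi_{lj}=\beta(c_{lj}-F_{lj})$ satisfy $|\xi_{lj}|\le a:=\beta\delta<1$. For $|\xi|\le a$,

$$\xi+\ln(1-\xi)=-\sum_{k\ge2}\frac{\xi^k}k\ge-\frac{a^2}{2(1-a)}=-\beta\eta.$$

Write $H_{lj}$ for the terms of $H$. Convexity of $H$ and (6) give

$$\begin{aligned}W(x)&\ge J(\lambda)+H(c)+\lambda^\top(F-c)\\&=J(\lambda)+\sum_{l,j}H_{lj}(F)\,e^{\xi_{lj}}(1-\xi_{lj})\ \ge\ J(\lambda)+e^{-\beta\eta}H(F).\end{aligned}\tag{19}$$

The shifted plan has $H(F^+)\le e^{-\beta\eta}H(F)+\sigma$. Therefore (17) holds with $W$ in place of $V$, and $W\le\kappa$ until $\mathcal X_f$ is reached.

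By (19), $\kappa e^{\beta(F_{0j}-1)}\le W(x)\le\kappa$, which is (3). Inside $\mathcal X_f$, (3) follows from (4). Exponential stability follows as in Theorem 2. ■

## V. Lower Bound on the Margin

### A. Main Results

*Theorem 4:* Let $M,p\ge1$, $N\ge3$, and $\delta,\sigma>0$. If a stopping criterion has margin $\tau$ in the sense of Definition 2, then

$$p(N-1-T)\;\mathbb E\,[Z_T-\tau/\delta]^+<\sqrt T\qquad\text{for all }T\in\{1,\dots,N-2\}.\tag{20}$$

*Corollary 1:* Let $N\to\infty$ with $\ln p=o(N)$ and $\delta(1+\sqrt{2N(2+\ln Np)})<1$. Then

$$\tau^*=(1+o(1))\,\delta\sqrt{2N\ln Np}.$$

For fixed $p$ and $\delta\to0$, the largest horizon at which some criterion has a margin is $(1+o(1))/(4\delta^2\ln(1/\delta))$.

The proof combines a strategy for a vector game with a network that realizes the game.

### B. A Balancing Lemma

*Lemma 2:* Suppose $D\,\mathbb E[Z_T-a]^+\ge\sqrt T$. Vectors $\mu_1,\dots,\mu_T\in\mathbb R^D$ are revealed one at a time, possibly depending on earlier choices. After seeing $\mu_t$, one can choose $\Delta_t\in[-1,1]^D$ with $\mu_t^\top\Delta_t=0$, in such a way that some entry of $\sum_t\Delta_t$ exceeds $a$.

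*Proof:* Let $\psi_n(\theta)=\mathbb E[\theta+Z_n-a]^+$. Put $\theta^t=\sum_{s\le t}\Delta_s$ and $G_t=\sum_j\psi_{T-t}(\theta_j^t)$, so that $G_0\ge\sqrt T$. At step $t$, let $n=T-t$ and consider the affine functions

$$\chi_j(v)=\tfrac{1+v}2\,\psi_n(\theta_j^{t-1}+1)+\tfrac{1-v}2\,\psi_n(\theta_j^{t-1}-1).$$

They satisfy $\sum_j\chi_j(0)=G_{t-1}$. Let $\Delta_t$ be a vertex of $\{\Delta\in[-1,1]^D:\mu_t^\top\Delta=0\}$ that maximizes $\sum_j\chi_j(\Delta_j)$. The maximum is at least $G_{t-1}$, since the origin belongs to this polytope.

At least $D-1$ entries of a vertex equal $\pm1$. For these entries, $\chi_j(\Delta_{t,j})=\psi_n(\theta_j^t)$.

For the remaining entry, condition on $Z_n$. On an interval of length two, the chord of $[\cdot]^+$ exceeds the function by at most $1/2$. The excess is zero unless $|\theta_j^{t-1}+Z_n-a|<1$. At most one value of $Z_n$ satisfies this inequality, and its probability is at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$. Hence

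$$G_T\ge G_0-\tfrac12\sum_{n=1}^Tn^{-1/2}>G_0-\sqrt T\ge0.$$

Since $G_T=\sum_j[\theta_j^T-a]^+$, the claim follows. ■

### C. A Family of Networks

Fix $\tau$ and $T$, and put $\bar k=N+T$ and $D=p(N-1-T)$. The $M$ subsystems are identical, so we omit the index $i$. Each moves a unit mass along parallel tracks. As the horizon recedes, one cheaper track becomes available at each sampling instant.

*Dynamics.* The state space has basis vectors $e_{s,k}$, where $s\in\{0,\dots,T\}$ is the *track* and $k$ is the *layer*. Track $0$ has layers $0,\dots,\bar k$. Track $s\ge1$ has layers $s+1,\dots,\bar k$. Set $Ae_{s,k}=e_{s,k+1}$ for $k<\bar k$, and $Ae_{s,\bar k}=0$. The inputs $u_0,\dots,u_T$ act by

$$Bu=u_0e_{0,0}+\sum_{s=1}^Tu_s(e_{s,s+1}-e_{s-1,s+1}).$$

The matrix $A$ is nilpotent and $[A\ \,B]$ has full row rank, so the pair is controllable. Take $\mathcal X=\{\|x\|_1\le1\}$ and $\mathcal U=\{\|u\|_\infty\le1\}$.

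*Cost.* With $\gamma_s=T+2-s$ and a constant $q>0$, let

$$R=qI,\qquad\|x\|_Q^2=q\Big(\|x\|_2^2+\sum_k\Big(\sum_s\gamma_sx_{s,k}\Big)^2\Big).$$

The gain $K$ does not depend on $q$.

Suppose $x$ is supported on a layer $k\ge T+1$. After $n$ steps, its free response lies in layer $k+n$, while any forced response lies in layers at most $T+n$. Distinct layers are $Q$-orthogonal, so zero input is optimal. Thus $Kx=0$, and $\|x\|_P^2$ is the cost of the free response.

*Terminal set.* Since $A_K$ is Schur stable, it has a bounded invariant polytope $\mathcal P$ with the origin in its interior [14]. Scale $\mathcal P$ so that, on it,

$$\|Kx\|_\infty\le1,\qquad\|x\|_1\le\min\Big\{\frac12,\ \frac{1-\tau}{1+T\delta}\Big\}.$$

Choose $q$ so large that $\{\|x\|_Q^2\le\sigma\}$ lies in the interior of $\mathcal P$. The terminal set is

$$\mathcal X_f=\operatorname{conv}\big(\mathcal P\cup\{e_{s,k}:k\ge N+s\}\big).$$

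It is $A_K$-invariant and locally admissible. Any of its points with $\mathbf 1^\top x=1$ is a convex combination of the listed basis vectors.

*Global constraints.* Let $Y^0,\dots,Y^T\in\mathbb R^D$ be indexed by pairs $(k,j)$ with $T+1\le k\le N-1$ and $1\le j\le p$. We require

$$Y^0=(1-\tau)\mathbf 1,\qquad\|Y^s-Y^{s-1}\|_\infty\le\delta.$$

Set $\Psi_u=0$. Set $(\Psi_xe_{s,k})_j=Y^s_{kj}/M$ for $T+1\le k\le N-1$, and $\Psi_xe_{s,k}=0$ otherwise. Every subsystem starts at $e_{0,0}$.

Since $\|Y^s\|_\infty\le1+T\delta$, condition (4) holds. The zero-input plan is feasible for Problem 1. Thus all these networks satisfy Assumptions 1 and 3, and they differ only in $\Psi_x$.

For $0\le t\le T$, let $E_t:\mathbb R^D\to\mathbb R^{Np}$ place entry $(k,j)$ at stage $k-t$ and row $j$, with zeros elsewhere.

*Lemma 3:* These networks have the following properties.

1. At $e_{0,0}$, the only plan has zero inputs and $F=E_0Y^0$.
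2. Let $1\le t\le T$, and let all subsystems be at $e_{t-1,t}$. If $\lambda^\top E_t(Y^t-Y^{t-1})=0$, then the next state is $e_{t,t+1}$, $F(\lambda)=E_tY^t$, and $J(\lambda)$ equals a number $J_t$ that depends on neither $\lambda$ nor $Y^0,\dots,Y^T$.
3. A run that is at $e_{T,T+1}$ at time $T+1$ is at $e_{T,k}$ at each time $k$ with $T+1\le k\le N-1$.

*Proof:* Let $x\ge0$ have total mass one and be supported on a layer $k<\bar k$. The entry $(0,0)$ of $Ax+Bu$ is $u_0$, and the other entries sum to one. Therefore $Ax+Bu\in\mathcal X$ forces $u_0=0$ and $Ax+Bu\ge0$.

For $s\ge1$ with $s\ne k$, layer $s+1$ of $Ax+Bu$ contains the entries $u_s$ and $-u_s$. Hence $u_s=0$. If $1\le k\le T$, nonnegativity also gives $0\le u_k\le x_{k-1,k}$. Thus the mass advances one layer per step and can move only to higher tracks. This proves 3).

A plan made at time $t\le T$ ends with mass one in layer $N+t$. The terminal set then excludes all tracks $s>t$. For $t=0$, this proves 1).

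For $t\ge1$, the only freedom is the first input $u_t=v\in[0,1]$. The state in each later layer $k$ is $(1-v)e_{t-1,k}+ve_{t,k}$. Including the terminal cost, the local cost is a constant plus

$$q\Big[v^2+(\bar k-t)\big((1-v)^2+v^2+(\gamma_t+1-v)^2\big)\Big].$$

This function is convex. Its derivative at $v=1$ is $2q[1+(\bar k-t)(1-\gamma_t)]$, which is negative because $\gamma_t\ge2$ and $\bar k-t\ge3$.

The local constraint vector is $E_t((1-v)Y^{t-1}+vY^t)/M$. Under the hypothesis of 2), its inner product with $\lambda$ does not depend on $v$. Every subsystem therefore chooses $v=1$. ■

### D. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4:* Suppose a criterion has margin $\tau$ and (20) fails for some $T$. We construct $Y^1,\dots,Y^T$ together with a run.

The induction hypothesis at time $t$ is as follows. The vectors $Y^0,\dots,Y^{t-1}$ and the records for times $0,\dots,t-1$ are fixed. For every admissible choice of $Y^t,\dots,Y^T$, these records form a run that leads to $e_{t-1,t}$. For $t=1$, this follows from attainability and Lemma 3, part 1).

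Let $1\le t\le T$. First consider the network with $Y^t=\dots=Y^T=Y^{t-1}$. By attainability and Lemma 3, there is a multiplier $\lambda$ such that the criterion accepts

$$\big(\lambda,\ E_t(Y^{t-1}+\xi),\ J_t,\ \lambda^\top E_tY^{t-1}\big)\quad\text{whenever }\|\xi\|_\infty\le\delta/2.\tag{21}$$

Give $\mu_t=E_t^\top\lambda$ to the strategy of Lemma 2, with $a=\tau/\delta$, and set

$$Y^t=Y^{t-1}+\delta\Delta_t .$$

Now take any network with this $Y^t$. Since $\mu_t^\top\Delta_t=0$, Lemma 3 gives

$$F(\lambda)=E_tY^t,\qquad J(\lambda)=J_t,\qquad\lambda^\top F(\lambda)=\lambda^\top E_tY^{t-1}.$$

Hence the tuple (21) with $\xi=\delta\Delta_t/2$ is a record in this network as well. The earlier records, the states, and all data available to the criterion are unchanged. The record is therefore accepted, and the run moves to $e_{t,t+1}$. This completes the induction.

By Lemma 2, some entry $Y^T_{kj}$ exceeds $1-\tau+\delta a=1$. Attainability lets us continue the run through time $k$. By Lemma 3, part 3), row $j$ of the left side of (3) then equals $Y^T_{kj}>1$. This contradicts safety. ■

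*Proof of Corollary 1:* Theorem 2 gives the upper bound on $\tau^*$. For the lower bound, take $T=N-1-\lceil N/\ln N\rceil$. Then $T\sim N$ and $\ln D\sim\ln Np$.

We use the moderate deviation estimate [15, Theorem 3.7.1]: if $v\to\infty$ and $v=o(\sqrt T)$, then $\ln\mathbb P(Z_T\ge v\sqrt T)\sim-v^2/2$. Fix $c\in(0,1)$, and suppose $\tau\le c\,\delta\sqrt{2T\ln D}$. Then

$$D\,\mathbb E[Z_T-\tau/\delta]^+\ge D\sqrt T\;\mathbb P\big(Z_T\ge(c\sqrt{2\ln D}+1)\sqrt T\big)=\sqrt T\,D^{1-c^2+o(1)}.$$

For large $N$, this contradicts (20), uniformly in $\delta$. Letting $c\to1$ proves the first statement.

For fixed $p$, the two bounds place the largest horizon at $2\delta^2N\ln N=1+o(1)$. Solving for $N$ gives the second statement. ■

*Remark 2:* The proof tolerates more information.

- The subsystems may use different multipliers, as in [1]. In that case, keep the construction in subsystem 1, with $M\Psi_x$ in place of $\Psi_x$, set the other constraint matrices to zero, and use $\mu_t=E_t^\top\lambda^1$.
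- A record may contain $r$ exact linear functionals of $F(\lambda)$, including $\lambda^\top F(\lambda)$, chosen as functions of $\lambda$ and the earlier records. A vertex in Lemma 2 then has at most $r$ fractional entries, and (20) holds with $r\sqrt T$ on the right.

*Remark 3:* With exponentially many constraints, linear tightening cannot be improved. Take $T=N-2$ in (20), and use $\mathbb E[Z_T-a]^+\ge2^{-T}(T-a)$. For $p\ge2^N\sqrt N$, this gives $\tau>(N-3)\delta$.

*Remark 4:* The hard subsystems have dimension $O(N^2)$, so Theorem 4 concerns guarantees that hold for all models, such as that of [1]. A particular plant may need less tightening. The theorem does not cover controllers that fall back on stored plans, alter the local problem (6), or pool the records of rejected iterates. None of our results bounds the number of iterations.

## VI. Numerical Example

Take $p=2$, as for the two-sided input constraint in the example of [1]. The table lists the margins, in units of $\delta$, obtained from Remark 1 and from (7).

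| Horizon $N$ | 5 | 13 | 50 | 200 | 1000 |
|---|---|---|---|---|---|
| Criterion of [1] | 5 | 13 | 50 | 200 | 1000 |
| Theorem 2 | 7.6 | 12.7 | 26.7 | 57.5 | 139.6 |

The new margin is smaller from $N=13$ onward. With $\delta=0.005$ and $\tau\le1/2$, the criterion of [1] permits $N\le100$, whereas Theorem 2 permits $N\le544$.

These figures compare uniform margins. The bounds of [1] can be looser at the first stages, so we do not claim that the feasible set of Problem 2 contains the feasible set in [1].

## VII. Conclusion

We have determined how much constraint tightening early-terminated dual DMPC requires for decoupled linear systems. Bounds that depend on the multiplier reduce the margin from $N\delta$ to $(1+o(1))\,\delta\sqrt{2N\ln Np}$ and preserve finite termination, exact constraint satisfaction, and exponential stability over time-varying directed graphs. When $\ln p=o(N)$, no criterion that uses the records of Definition 1 and works for all models can improve the leading term.
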